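\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{mydef}{Definition}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathtt{R}}
\newcommand{\C}{\mathtt{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ex}{\mathsf{E}}

\title{A Short Proof for Efficiency-Optimal Control of Markov Decision
Processes with Linear Temporal Logic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite Markov decision processes (MDPs) in which a linear
temporal logic (LTL) task must hold with probability one. The objective is
\emph{efficiency}, the expected long-run ratio of reward to a strictly
positive cost. Chen, Yin, Li and Yin gave an algorithm that, whenever the
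task is feasible, returns a randomized stationary policy on the product MDP
that meets the task and is $\epsilon$-optimal among all policies meeting it.
We give a short proof that this algorithm is correct. The proof compares the
ratio along each run with a value attached to the end component in which the
run settles. It consists of two lemmas and a stopping argument, and it needs
no optimality theory for ratio objectives.
\end{abstract}

\section{Introduction}

A controller for a stochastic system is often judged by what it earns per unit
of resource spent. For MDPs this leads to the \emph{ratio objective}, or
\emph{efficiency} \cite{vonessen}, which reduces to the long-run average
reward \cite{puterman} when all costs equal one. The controller may also have
to carry out a logical task, and the two requirements can conflict. Almost-sure
$\omega$-regular tasks have been combined with average reward in
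\cite{chatterjee}, and with cost per cycle in \cite{ding}.

Chen, Yin, Li and Yin \cite{chen} treat efficiency with positive costs under an
almost-sure LTL task. Their main result \cite[Thm.~2]{chen} is that a specific
algorithm returns a stationary $\epsilon$-optimal policy on the product MDP.
Their proof, the only one we know, goes through five claims, four propositions
and a preliminary theorem. It first obtains an optimal policy for an
unconstrained ratio objective from the theory of submixing payoffs
\cite{gimbert} and an exchange of limit and expectation \cite{bierth}. That
policy is brought into a regular form and is forced into accepting components
by a penalty defined through all deterministic stationary policies. A
continuity argument then shows that stationary policies suffice. Only after
this is the algorithm analyzed.

In this work, we prove the same theorem, for the same algorithm, without those
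steps. The algorithm introduces an auxiliary reward, and we observe that this
reward is eventually constant along almost every run of every policy. Call its
final value $V$. We show that
\begin{itemize}
\item under any policy that meets the task, the ratio is asymptotically at
most $V$, almost surely;
\item the output policy meets the task, and its efficiency is within
$\epsilon$ of the largest possible expectation of $V$.
\end{itemize}
History-dependent competitors are thus handled by the strong law of large
numbers alone. The sufficiency of stationary policies becomes a corollary.
From MDP theory we import only the existence of a stationary policy that is
optimal for ordinary average reward, which the algorithm itself calls for.

The algorithm is that of \cite{chen}, and the tools are classical; our
contribution is the shorter argument. The closest earlier method is that of
Ross and Varadarajan \cite{ross89,ross91}. They obtain $\epsilon$-optimal
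stationary policies under a sample-path constraint on average cost, by using
state-action frequencies and solving each recurrent component separately. We
follow their pathwise point of view, which was carried over to semi-Markov
models in \cite{baykal}. Related end-component arguments for mean payoff appear
in \cite{chatterjee,brazdil} and, for an almost-sure threshold together with a
parity condition, in \cite[Thm.~3]{dantam}. The first assertion of
Lemma~\ref{lem:upper} is due to de Alfaro \cite{dealfaro}, and the sampling
device in its proof is standard for Markov chains \cite{billingsley}.
Lemma~\ref{lem:pert} is essentially \cite[Props.~2 and 3]{chen}. We prove it by
applying Cao's potential identity \cite{cao} to the linearized reward familiar
from fractional programming \cite{dinkelbach}.

Section II fixes notation and Section III states the problem. Section IV treats
a single end component. Section V recalls the algorithm and proves the main
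theorem, and Section VI concludes.

\section{Preliminary}

\subsection{Markov Decision Processes}

An MDP has a finite state set $S$, a finite nonempty action set $A(s)$ at each
state, and transition probabilities $P(s'\mid s,a)$. Let
$\Lambda=\{(s,a):s\in S,\ a\in A(s)\}$ be its set of \emph{pairs}. A
\emph{policy} draws each action from a distribution that may depend on the
whole history. It is \emph{stationary} if this distribution $\mu(s,\cdot)$
depends only on the current state $s$. In that case $\PP^\mu$ denotes its
transition matrix, and $F^\mu(s)=\sum_a\mu(s,a)F(s,a)$ for
$F:\Lambda\to\mathbb R$.

We write $X_0Y_0X_1Y_1\cdots$ for the run of states and actions, and
$\Ex^\mu_s$ for expectation under $\mu$ from $s$. The random set of pairs used
infinitely often is denoted by $L$. For $E\subseteq\Lambda$, let $S(E)$ be the
set of states of the pairs in $E$.

\begin{mydef}[\bf End Components]\upshape
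A nonempty set $E\subseteq\Lambda$ is an \emph{end component} (EC) if all
positive-probability transitions of its pairs lead into $S(E)$, and these
transitions make $S(E)$ strongly connected. An EC that is maximal under
inclusion is an \emph{MEC}.
\end{mydef}

The union of two ECs with a common state is an EC. Hence every EC lies in
exactly one MEC, and distinct MECs share no state. A policy \emph{on} $E$ is
defined on $S(E)$ and uses only pairs of $E$. The uniform policy on an EC
induces an irreducible chain.

\subsection{Ratio Objectives for Efficiency}

Fix a reward $\R:\Lambda\to\mathbb R$ and a cost $\C:\Lambda\to(0,\infty)$. For
a probability vector $\gamma$ on $\Lambda$, put
\[
\rho(\gamma)=\frac{\langle\gamma,\R\rangle}{\langle\gamma,\C\rangle},
\qquad
\langle\gamma,F\rangle=\sum_{(s,a)}\gamma(s,a)F(s,a).
\]
The function $\rho$ is continuous, and $|\rho|\le\max|\R|/\min\C$. Let
$\gamma_n(s,a)$ be the fraction of times $t<n$ with $(X_t,Y_t)=(s,a)$. Then
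$\rho_n=\rho(\gamma_n)$ is the reward of the first $n$ steps divided by their
cost. The \emph{efficiency} of $\mu$ and its \emph{average reward} for $F$ are
\[
J^\mu(s)=\liminf_{n}\Ex^\mu_s\rho_n,\qquad
W^\mu(s,F)=\liminf_{n}\Ex^\mu_s\langle\gamma_n,F\rangle .
\]

\subsection{Linear Temporal Logic and Product MDPs}

An LTL formula is equivalent to a deterministic Rabin automaton \cite{baier}.
As in \cite{chen}, the given MDP is from now on the product of the system with
this automaton, and ``stationary'' refers to product states. The task is then
described by finitely many Rabin pairs $(B_k,G_k)$ of subsets of $S$. A set
$E\subseteq\Lambda$ is \emph{accepting} if, for some $k$, the set $S(E)$ avoids
$B_k$ and meets $G_k$. A run satisfies the task exactly when $L$ is accepting.
A policy is \emph{winning} from $s$ if this happens almost surely (a.s.).

\begin{mydef}[\bf Accepting Components]\upshape
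An \emph{MAEC} is an accepting EC that is maximal among accepting ECs. An
\emph{AMEC} is an MEC that contains an MAEC.
\end{mydef}

\subsection{Classical Facts}

Besides basic probability, we use three textbook facts
\cite[App.~A and Ch.~9]{puterman}, \cite[Ch.~1]{norris}.
\begin{itemize}
\item[(F1)] A finite Markov chain a.s.\ enters a recurrent class and then visits
each state of that class infinitely often. If the chain is irreducible, its
visit frequencies converge a.s.\ to its unique invariant distribution.
\item[(F2)] For a stochastic matrix $\PP$, the limit
$\PP^\star=\lim_n\frac1n\sum_{t<n}\PP^t$ exists and satisfies
$\PP^\star\PP=\PP^\star\PP^\star=\PP^\star$. Its columns at transient states are
zero, and $I-\PP+\PP^\star$ is invertible.
\item[(F3)] For each $F:\Lambda\to\mathbb R$, some stationary policy maximizes
$W^\mu(s,F)$ over all policies $\mu$, for all $s$ simultaneously.
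\end{itemize}

\section{Problem Formulation}

\begin{myprob}[\bf Efficiency under an LTL Task \cite{chen}]\label{prob}
Let $\epsilon>0$, and let $s_0$ be a state from which some policy is winning.
Find a stationary policy $\mu^\star$ that is winning from $s_0$ and satisfies
$J^{\mu^\star}(s_0)\ge J^\mu(s_0)-\epsilon$ for every policy $\mu$ winning from
$s_0$.
\end{myprob}

Following \cite{chen}, we assume that \emph{every state has a winning policy}.
This loses nothing. Acceptance ignores finite prefixes, so a winning policy
a.s.\ never uses a pair that can lead to a state without a winning policy. All
such states and pairs may therefore be deleted.

\section{Case of a Single End Component}

\textbf{General Idea:} We attach a number $v(E)$ to each EC $E$. Almost no run
that settles in $E$ does better than $v(E)$. Conversely, a stationary policy
comes within $\epsilon$ of $v(E)$ while visiting all of $S(E)$.

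\subsection{An Upper Bound along Runs}

\begin{mydef}[\bf Flows]\upshape
A \emph{flow} on an EC $E$ is a probability vector $\gamma$ on $\Lambda$ that
vanishes outside $E$ and satisfies
\begin{equation}\label{eq:flow}
\sum_{a}\gamma(s',a)=\sum_{(s,a)}\gamma(s,a)P(s'\mid s,a),\quad s'\in S .
\end{equation}
The \emph{value} $v(E)$ is the maximum of $\rho$ over the flows on $E$.
\end{mydef}

If $\mu$ is a stationary policy on $E$ and $\pi$ is an invariant distribution
of $\PP^\mu$, then $\pi(s)\mu(s,a)$ is a flow. So the flows on $E$ form a
nonempty compact set, and the maximum exists. This maximization is the
linear-fractional program used in \cite{vonessen,chen}. Clearly
$v(E)\le v(E')$ when $E\subseteq E'$.

\begin{mylem}\label{lem:upper}
Under any policy and from any state, a.s.\ $L$ is an EC and
$\limsup_n\rho_n\le v(L)$.
\end{mylem}

\begin{proof}
For each pair $(s,a)$, draw in advance an i.i.d.\ list of states with law
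$P(\cdot\mid s,a)$. The lists are independent of one another and of the
policy's randomization. Let the $k$th use of a pair lead to the $k$th entry of
its list. A given finite history prescribes distinct entries, so it has its
usual probability, and the run has the correct law.

Let $\gamma_n(s,a,s')$ be the fraction of times $t<n$ with
$(X_t,Y_t,X_{t+1})=(s,a,s')$. By the strong law of large numbers for the
finitely many lists, a.s.
\begin{equation}\label{eq:slln}
\frac{\gamma_n(s,a,s')}{\gamma_n(s,a)}\to P(s'\mid s,a),
\quad (s,a)\in L,\ s'\in S .
\end{equation}
Fix a run that satisfies \eqref{eq:slln} and has only positive-probability
transitions. By \eqref{eq:slln}, every possible successor of a pair of $L$ is
visited infinitely often, so it lies in $S(L)$. The run eventually uses only
$L$ and keeps visiting all of $S(L)$, so $S(L)$ is strongly connected. Thus $L$
is an EC.

Take a subsequence along which $\rho_n$ tends to its upper limit and $\gamma_n$
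tends to some $\gamma$. Then $\gamma$ vanishes outside $L$. Along the
subsequence, $\gamma_n(s,a,s')\to\gamma(s,a)P(s'\mid s,a)$: on $L$ this follows
from \eqref{eq:slln}, and off $L$ both sides tend to zero. The numbers of
departures from and arrivals at a state differ by at most one, so
\[
\Big|\sum_a\gamma_n(s',a)-\sum_{(s,a)}\gamma_n(s,a,s')\Big|\le\frac1n .
\]
In the limit this is \eqref{eq:flow}. Hence $\gamma$ is a flow on $L$, and
$\limsup_n\rho_n=\rho(\gamma)\le v(L)$.
\end{proof}

\subsection{Perturbation of an Optimal Flow}\label{sec:pert}

We recall the construction of \cite{chen} on an EC $E$. Vectors and matrices
are indexed by $S(E)$. Put $v=v(E)$ and $f=\R-v\,\C$, so that
\begin{equation}\label{eq:lin}
\langle\gamma,f\rangle=\langle\gamma,\C\rangle\,\big(\rho(\gamma)-v\big).
\end{equation}
Take any flow $\gamma^\star$ on $E$ with $\rho(\gamma^\star)=v$. Let
$\lambda(s)=\sum_a\gamma^\star(s,a)$, and let $Q$ be the support of $\lambda$.
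Choose two stationary policies on $E$.
\begin{itemize}
\item $\mu_{opt}(s,a)=\gamma^\star(s,a)/\lambda(s)$ for $s\in Q$. At the other
states, $\mu_{opt}$ is chosen so that $Q$ is reachable from everywhere. This is
possible because $E$ is strongly connected.
\item $\mu_{irr}$ is any policy whose chain on $S(E)$ is irreducible.
\end{itemize}
With $\PP=\PP^{\mu_{opt}}$, the \emph{potential} and \emph{deviation} vectors
are
\begin{align}
g&=(I-\PP+\PP^\star)^{-1}f^{\mu_{opt}},\label{eq:g}\\
D&=f^{\mu_{irr}}-f^{\mu_{opt}}+(\PP^{\mu_{irr}}-\PP)g .\label{eq:D}
\end{align}
Let $c_E$ be the least cost of a pair in $E$. Take any $\delta\in(0,1]$ with
$\delta\|D\|_\infty\le\epsilon c_E$, and set
\begin{equation}\label{eq:pert}
\mu_{pert}=(1-\delta)\mu_{opt}+\delta\mu_{irr}.
\end{equation}

\begin{mylem}\label{lem:pert}
Under $\mu_{pert}$, from any state of $S(E)$, a.s.\ $S(L)=S(E)$ and $\rho_n$
converges to a limit that is at least $v(E)-\epsilon$.
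\end{mylem}

\begin{proof}
We first show that $u=\PP^\star f^{\mu_{opt}}$ is zero. Each row of $\PP^\star$
is an invariant distribution of $\PP$ and so yields a flow. By \eqref{eq:lin}
and the maximality of $v$, we get $u\le0$. By \eqref{eq:flow}, $\lambda$ is also
invariant, so
\[
\lambda u=\lambda f^{\mu_{opt}}=\langle\gamma^\star,f\rangle=0 .
\]
Hence $u=0$ on $Q$. Being the support of an invariant distribution, $Q$ is
closed under $\PP$. It is reachable from everywhere, so it contains all
recurrent states. By (F2), $u=\PP^\star u=0$.

Multiplying $(I-\PP+\PP^\star)g=f^{\mu_{opt}}$ by $\PP^\star$ gives
$\PP^\star g=u=0$. Therefore $f^{\mu_{opt}}+\PP g-g=0$, and \eqref{eq:D} and
\eqref{eq:pert} give
\begin{equation}\label{eq:key}
f^{\mu_{pert}}+\PP^{\mu_{pert}}g-g=\delta D .
\end{equation}
Since $\delta>0$, the chain of $\mu_{pert}$ is irreducible. Let $\pi$ be its
invariant distribution, and let $\gamma(s,a)=\pi(s)\mu_{pert}(s,a)$. By (F1) for
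the chain of pairs, a.s.\ $S(L)=S(E)$ and $\gamma_n\to\gamma$. Multiplying
\eqref{eq:key} by $\pi$ cancels $g$:
\[
\langle\gamma,f\rangle=\delta\,\pi D\ge-\epsilon c_E
\ge-\epsilon\langle\gamma,\C\rangle .
\]
By \eqref{eq:lin}, $\lim_n\rho_n=\rho(\gamma)\ge v-\epsilon$.
\end{proof}

\begin{remark}\upshape
In \cite{chen}, the vector \eqref{eq:D} is formed separately for $\R$ and $\C$,
and $\delta$ is bounded using $D_\R-J^{\mu_{opt}}D_\C$. Since $u=0$, every
recurrent class of $\mu_{opt}$ has ratio $v$, so $J^{\mu_{opt}}=v$. By
linearity that vector is our $D$, and the bounds on $\delta$ agree.
\end{remark}

\section{Solution to the General Case}

\subsection{Main Synthesis Algorithm}

Algorithm~\ref{alg} restates Algorithm 2 of \cite{chen}, with its subroutine
(Algorithm 1 there) written out in lines 2--4. The choice $K<-\max|\R|/\min\C$
made in \cite{chen} satisfies line 6, by the bound on $|\rho|$. The policy in
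line 7 exists by (F3).

\begin{algorithm}[t]
\caption{Policy Synthesis \cite{chen}}\label{alg}
\KwIn{Product MDP, reward $\R$, cost $\C$, and $\epsilon>0$}
\KwOut{Stationary policy $\mu^\star$}
\For{each AMEC $M_i$}{
Choose an MAEC $E_i\subseteq M_i$ of largest value, and put $v_i=v(E_i)$\;
On $S(E_i)$, let $\mu_i$ be the policy \eqref{eq:pert} for $E_i$\;
Extend $\mu_i$ to a stationary policy on $M_i$ under which $S(E_i)$ is
reachable from every state of $S(M_i)$\;
}
Choose $K<\min_i v_i$. Let $\R_K$ equal $v_i$ on each $M_i$, and $K$ on all
other pairs\;
Choose a stationary $\mu_K$ that maximizes $W^\mu(s,\R_K)$ over all policies,
for all $s$\;
Call $M_i$ \emph{selected} if $S(M_i)$ contains a recurrent state of $\mu_K$\;
Let $\mu^\star=\mu_i$ on $S(M_i)$ for each selected $M_i$, and
$\mu^\star=\mu_K$ at all other states\;
\end{algorithm}

\subsection{Properties Analysis and Correctness}

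Let $w(s)=\max_\mu W^\mu(s,\R_K)$.

\begin{mythm}\label{thm}
Consider a finite product MDP with positive costs in which every state has a
winning policy, and let $\epsilon>0$. Whatever choices are made in
Algorithm~\ref{alg}, its output $\mu^\star$ is winning from every state $s$, and
\begin{equation}\label{eq:main}
\limsup_n\Ex^\mu_s\rho_n\le w(s)\le J^{\mu^\star}(s)+\epsilon
\end{equation}
for every policy $\mu$ winning from $s$. In particular, $\mu^\star$ solves
Problem~\ref{prob}.
\end{mythm}

\begin{proof}
The reward $\R_K$ is constant on each MEC. By Lemma~\ref{lem:upper}, under any
policy, $L$ a.s.\ lies in an MEC. So $\R_K(X_t,Y_t)$ is a.s.\ eventually
constant. Its final value $V$ is $v_i$ if $L\subseteq M_i$, and is $K$
otherwise. Note that $V$ does not depend on any finite prefix of the run. By
bounded convergence, $W^\mu(s,\R_K)=\Ex^\mu_sV$, so
\begin{equation}\label{eq:w}
w(s)=\max_\mu\Ex^\mu_sV=\Ex^{\mu_K}_sV .
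\end{equation}

\emph{Step 1: the upper bound.} Let $\mu$ be winning from $s$. Almost surely $L$
is an accepting EC, so it lies in an MAEC of some $M_i$. By
Lemma~\ref{lem:upper} and line 2,
\[
\limsup_n\rho_n\le v(L)\le v_i=V .
\]
Since $\rho_n$ is uniformly bounded, Fatou's lemma gives
$\limsup_n\Ex^\mu_s\rho_n\le\Ex^\mu_sV\le w(s)$. Moreover $V\ge\min_iv_i>K$
a.s. Every state has a winning policy, so $w>K$ everywhere.

\emph{Step 2: the selected components.} Let $z$ be a recurrent state of
$\mu_K$. Under $\mu_K$ from $z$, we have $z\in S(L)$ a.s. Hence $z$ belongs to
an MEC, and $V$ a.s.\ equals the value of $\R_K$ on that MEC. By \eqref{eq:w}
this value is $w(z)$, which exceeds $K$. So the MEC is an AMEC $M_i$, it is
selected, and $w(z)=v_i$.

Let $y\in S(M_i)$. Starting from $z$, one can play uniformly on $M_i$ until $y$
is reached, which happens a.s., and then follow $\mu_K$. Under this policy $V$
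has expectation $w(y)$, so $w(y)\le w(z)=v_i$.

Every selected component contains such a state $z$. Writing $T$ for the set of
all states of selected components, we conclude that $T$ contains every
recurrent state of $\mu_K$, and that
\begin{equation}\label{eq:stop}
w\le v_i\quad\text{on $S(M_i)$, for each selected $M_i$.}
\end{equation}

\emph{Step 3: the lower bound.} Start from any $s$, and let $\tau\ge0$ be the
first time the run is in $T$. By (F1) and Step 2, $\tau$ is a.s.\ finite under
$\mu_K$. The policies $\mu^\star$ and $\mu_K$ agree outside $T$, so
$(\tau,X_\tau)$ has the same law under both.

If $X_\tau\in S(M_i)$, then $\mu^\star$ follows $\mu_i$ from time $\tau$ on. The
run stays in $S(M_i)$ and a.s.\ reaches $S(E_i)$, where Lemma~\ref{lem:pert}
applies. A finite prefix affects neither $L$ nor the limit of $\gamma_n$. Hence
a.s.\ $S(L)=S(E_i)$, so the task is satisfied, and by \eqref{eq:stop}
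\[
\lim_n\rho_n\ge v_i-\epsilon\ge w(X_\tau)-\epsilon .
\]
Bounded convergence, the strong Markov property and \eqref{eq:w} now give
\[
J^{\mu^\star}(s)+\epsilon\ge\Ex^{\mu_K}_s w(X_\tau)=\Ex^{\mu_K}_sV=w(s).
\qedhere
\]
\end{proof}

Two results that precede the main theorem in \cite{chen}, Propositions 1 and 4
there, now follow from it.

\begin{mycor}
Under the assumptions of Theorem~\ref{thm}, the supremum of $J^\mu(s)$ over the
policies winning from $s$ is $w(s)$. The supremum over the stationary ones is
the same.
\end{mycor}

\begin{proof}
The function $w$ does not depend on $\epsilon$. Let $\epsilon\to0$ in
\eqref{eq:main}.
\end{proof}

The communicating case \cite[Thm.~1]{chen} is also included. There $\Lambda$ is
the only MEC, so $\mu^\star=\mu_1$ and $w\equiv v_1$.

\subsection{Discussions}

The analysis in \cite{chen} takes $\mu_{opt}$ to have one recurrent class, and
$\mu_K$ to have at most one in each MEC. Neither property was needed above, so
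any optimal solutions of the two optimization problems may be used. The
algorithm is otherwise unchanged, and so is its running time.

Avoiding submixing payoffs has a further benefit. The proof of
\cite[Claim~1]{chen} asserts that the lower limit of $\rho_n$ is submixing, that
is, an interleaving of two sequences never scores more than the better of the
two. This fails already for unit costs \cite[Sec.~4.5]{zielonka}. Take a $\pm1$
sequence whose running means have lower limit $-1$ and upper limit $1$, and
alternate its terms with those of its negative. Both sequences score $-1$, while
the interleaving scores $0$. Our proof of Theorem~\ref{thm} does not use that
claim.

\section{Conclusion}

We gave a short proof that the algorithm of \cite{chen} yields a stationary
$\epsilon$-optimal policy for efficiency on a finite product MDP with positive
costs and a feasible almost-sure LTL task. The law of large numbers bounds every
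run by the value of its end component. One linear identity shows that this value
is nearly attained, and stopping an average-optimal policy joins the components
together.

\end{document}
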